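# Identification and Minimax Estimation of the Hazard Difference under a Discrete Unmeasured Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of the hazard difference require all confounders to be measured. We allow an additional unmeasured confounder with at most $K$ classes, related arbitrarily to the exposure, the covariates and the competing risks, and we use no instrument or negative control. We assume that the exposure effect is constant and linear in dose, and that censoring is independent given the measured variables. The all-cause hazard difference is then identified at every law if and only if the set of doses is not contained in the sum of two sets of $K$ numbers. Thus $K^2+1$ doses always suffice, while $K^2$ equally spaced doses do not. The cause-specific differences are identified under a further rank condition. With bounded hazards, positivity and no covariates, an eigenvalue estimator of the all-cause difference attains the minimax rate. For more than $K^2$ doses this rate lies between $n^{-1/(4K-2)}$ and $n^{-1/(2K^2)}$, and it is exactly $n^{-1/6}$ for a binary confounder. At nondegenerate laws, and under rate conditions on the nuisance estimators, an orthogonal score gives root-$n$ asymptotically normal estimators with general covariates.

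## 1 Introduction

This work is motivated by the study of Rava and Xu (2021) on mid-life drinking and late-life cognitive impairment, in which death is a competing risk. They divided the participants into light and heavy drinkers and adjusted for five covariates, one of them a genotype. The causal reading of such an analysis can be lost if a single binary trait that affects both drinking and health is left unrecorded. We ask whether the effect can be recovered in that case, if the amount of exposure is kept instead of being dichotomized.

The effect measure is the hazard difference of the additive hazards model (Aalen, 1989; Lin and Ying, 1994). Dukes et al. (2019) and Hou et al. (2019) constructed doubly robust estimators for it, and Rava and Xu (2021) did so for competing risks and treatment-dependent censoring. These methods protect against a wrong functional form for the measured confounders. They do not protect against a missing confounder.

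Methods for unmeasured confounding usually bring in further variables. Under additive hazards these have been instruments (Tchetgen Tchetgen et al., 2015; Ying et al., 2018) and negative controls (Li et al., 2024), both of which need exclusion restrictions. For other outcomes, several treatments or several proxies have been used (Miao et al., 2020; Saha et al., 2026). A likelihood-based latent class additive hazards regression is studied in arXiv:2612.37988.

The closest ideas come from finite mixtures. Henry et al. (2014) derived the restrictions that arise when a variable shifts the mixing weights but not the components. Our exposure shifts both, and the problem is to separate the two shifts. Kitamura and Laage (2018) identified mixtures of regressions from covariate variation, under conditions on the components. In complex geometry, Umehara (1988) showed that exponential kernels are not ratios of analytic kernels of finite rank. Our identification theorem is a sharp version of that phenomenon for finitely many doses and nonsmooth curves.

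We first find exactly which sets of doses identify the all-cause hazard difference against a confounder with $K$ classes. The answer holds at every law, with no separation or genericity condition on the classes. We then quantify the identification and obtain a minimax rate-optimal estimator in the bounded model without covariates. Finally we show that root-$n$ estimation is possible at nondegenerate laws, with nuisance functions estimated by machine learning at suitable rates. All of these results rely on the effect being constant and linear in dose. The case $K=1$ with two doses is the model of Rava and Xu (2021).

After the model is introduced, Section 2 treats identification and Section 3 its stability. Section 4 gives the estimators and their properties. Section 5 is a discussion, and all proofs are in the Supplementary materials.

### 1.1 Model and Notation

Let $T$ be the failure time, $\kappa\in\{1,\dots,J\}$ its cause, and $T^c\le\tau$ the censoring time, where $\tau<\infty$ is the end of follow-up. The exposure $A$ takes values in a set $\mathcal A\subset\mathbb R$ of $m$ doses. The covariates $Z$ are measured and $U$ is not. We observe $n$ independent copies of $A$, $Z$, $X=\min(T,T^c)$ and $\kappa 1\{T\le T^c\}$. The cause-specific hazards satisfy

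$$
h_j(t\mid A,Z,U)=\beta_jA+\lambda_j(t,Z,U),\qquad j=1,\dots,J,\quad 0\le t\le\tau, \tag{1}
$$

where the $\lambda_j$ are integrable in $t$ and otherwise unspecified. For $b\in\mathbb R^J$ write $b_+=\sum_jb_j$. The all-cause hazard difference is $\theta=\beta_+$.

**Assumption 1.** The variable $U$ takes values in $\{1,\dots,K\}$. Every dose has $\pi(a\mid Z)=P(A=a\mid Z)>0$. Censoring satisfies $T^c\perp(T,\kappa)\mid(A,Z)$ and $S_c(\tau\mid A,Z)>0$, where $S_c(t\mid a,z)=P(T^c\ge t\mid a,z)$.

No restriction is placed on $p(u\mid a,z)=P(U=u\mid A=a,Z=z)$. Under Assumption 1 the observed law determines the cumulative incidences $F_j(t\mid a,z)=P(T\le t,\kappa=j\mid a,z)$ and the survival function $S=1-\sum_jF_j$ on $[0,\tau]$.

A *kernel* is a function $G(a,t)$ on $\mathcal A\times[0,\tau]$. Its rows are the functions $G(a,\cdot)$, its columns are the vectors $G(\cdot,t)\in\mathbb R^m$, and its rank is the dimension spanned by its rows. Put $\|G\|^2=\sum_a\int_0^\tau G(a,t)^2dt$, and let $\Delta(G)$ be the distance from $G$ to the kernels of rank at most $K$. Then $\Delta(G)^2$ is the sum of the $m-K$ smallest eigenvalues of the Gram matrix of the rows, and $\Delta$ is 1-Lipschitz.

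Write $S^0_u(t)=\exp\{-\sum_j\int_0^t\lambda_j(s,z,u)ds\}$. The factorization behind the collapsibility of additive hazards (Martinussen and Vansteelandt, 2013) gives

$$
M_z(a,t):=e^{\theta at}S(t\mid a,z)=\sum_{u=1}^Kp(u\mid a,z)S_u^0(t). \tag{2}
$$

So $M_z$ has rank at most $K$. To include the separate causes, define a kernel $\mathcal T_bF$ with rows in $L^2[0,\tau]^{J+1}$ by

$$
(\mathcal T_bF)_0=e^{b_+at}S(t\mid a),\qquad
(\mathcal T_bF)_j=e^{b_+at}F_j(t\mid a)-a\int_0^te^{b_+as}\{b_+F_j(s\mid a)+b_jS(s\mid a)\}ds .
$$

Integration by parts shows that $(\mathcal T_bF)_j=\int_0^te^{b_+as}(dF_j-b_jaS\,ds)$. Hence, with $F_z=F(\cdot\mid\cdot,z)$,

$$
\mathbf M_z:=\mathcal T_\beta F_z=\sum_{u=1}^Kp(u\mid a,z)\Big(S_u^0(t),\int_0^t\lambda_1S_u^0\,ds,\dots,\int_0^t\lambda_JS_u^0\,ds\Big) \tag{3}
$$

also has rank at most $K$. We use $\|\cdot\|$ and $\Delta$ for these kernels too.

## 2 Identification of $\beta$

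Call $\mathcal A$ *$K$-decomposable* if there are sets $\mathcal B_1,\mathcal B_2\subset\mathbb R$, each with at most $K$ elements, such that

$$
\mathcal A\subset\{x+y:\ x\in\mathcal B_1,\ y\in\mathcal B_2\}.
$$

**Theorem 1.** Assume model (1) and Assumption 1.

(a) The parameter $\theta$ is identified at every law of the model if and only if $\mathcal A$ is not $K$-decomposable. If $\mathcal A$ is $K$-decomposable, identification fails even among parameter values whose hazards and class probabilities $p(u\mid a,z)$ are bounded away from zero.

(b) If $m>K$, at most $K(K+1)/2$ values of $\theta$ are compatible with any one law.

(c) If $\mathcal A$ is not $K$-decomposable and $M_Z$ has rank exactly $K$ with positive probability, then the whole vector $\beta$ is identified.

*Remark 1*: A $K$-decomposable set has at most $K^2$ elements, so any $K^2+1$ doses identify $\theta$. This is sharp, because $\{0,\dots,K^2-1\}=\{0,\dots,K-1\}+\{0,K,\dots,K^2-K\}$.

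Any $2K-1$ doses are decomposable: take $\mathcal B_1=\{a_1,\dots,a_K\}$ and $\mathcal B_2=\{0,a_{K+1}-a_1,\dots,a_{2K-1}-a_1\}$. On the other hand, almost no set of $2K$ doses is decomposable. Indeed, the doses would be $2K$ edges of a bipartite graph with at most $2K$ vertices, and their alternating sum around a cycle would vanish. For a binary confounder, the doses $0,1,2,4$ identify $\theta$ at every law and the doses $0,1,2,3$ do not.

*Remark 2*: The positive statements use only the rank bounds in (2) and (3). They therefore cover a continuous or multivariate $U$, provided the vectors $\{P(A=a\mid z,u)\}_{a\in\mathcal A}$ span at most $K$ dimensions as $u$ varies. If $A$ is continuous given $Z$, then $\theta$ is identified with $K$ finite but unknown. To see this, apply the proof of (a) to $K^2+1$ doses at which two competing parameter values give the same curves, with $K$ the larger of their numbers of classes.

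*Remark 3*: Part (c) needs some condition. Let $J=K=2$, $\beta=0$, $p(1\mid a)=1/2+\eta a$ with $\eta$ small, and $\lambda_1=2+1\{u=1\}=4-\lambda_2$. The observed law is that of an unconfounded study with $\beta=(\eta,-\eta)$. Here the classes differ in cause of failure but not in overall survival.

A binary treatment is covered as soon as one other variable plays the part of the dose. That variable may affect the hazards directly and may itself be confounded.

**Corollary 1.** Let $A$ be binary, let $B$ take values in a finite set that is not $K$-decomposable, and suppose that
$$h_j(t\mid A,B,Z,U)=\beta_jA+\gamma_jB+\lambda_j(t,Z,U).$$
Let Assumption 1 hold with $(A,B)$ in place of $A$. Suppose that, for a set of $z$ of positive probability, the curves $S_u^0$ are linearly independent and both matrices $\{p(u\mid a,b,z)\}_{b,u}$, $a=0,1$, have rank $K$. Then $\beta$ and $\gamma$ are identified.

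## 3 Stability of the identification

From now on $m>K$.

**Assumption 2.** For known constants $L>0$ and $0<c_0\le1/m$, we have $\sum_j|\beta_j|\le L$, $\sum_jh_j\le L$, $\pi\ge c_0$ and $S_c(\tau\mid a,z)\ge c_0$.

Let $\mathcal P$ be the set of parameter values without covariates that satisfy (1) and Assumptions 1 and 2. In Theorems 2 and 3 and their proofs, $c$ and $C$ are positive constants depending only on $\mathcal A,K,J,\tau,L,c_0$. In the spirit of Donoho and Liu (1991), define the modulus

$$
\rho(\varepsilon)=\sup\big\{|b-\theta|:\ |b|\le L,\ \ (\theta,S)\text{ arises from }\mathcal P,\ \ \Delta(e^{bat}S)\le\varepsilon\big\}.
$$

It measures how wrong a value $b$ can be while nearly satisfying the rank restriction.

**Theorem 2.** Let $m>K$ and $0<\varepsilon\le1$.

(a) $\rho(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\mathcal A$ is not $K$-decomposable.

(b) $\rho(\varepsilon)\ge c\,\varepsilon^{1/(2K-1)}$, and $\rho(x\varepsilon)\le Cx\rho(\varepsilon)$ for all $x\ge1$.

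(c) If $m>K^2$, then $\rho(\varepsilon)\le C\varepsilon^{1/K^2}$. If $K=2$ and $m\ge5$, then $\rho(\varepsilon)\le C\varepsilon^{1/3}$.

These bounds are uniform over classes that are arbitrarily rare or arbitrarily similar, and over hazards with no smoothness. The main step of the proof replaces any approximate solution of the rank restriction by one in a fixed finite-dimensional family of exponential sums. The upper bounds then come from a Wronskian, and the lower bound from Padé approximation of the exponential function.

## 4 Estimation and inference

### 4.1 Minimax properties of the eigenvalue estimator

Given any estimator $\hat S(t\mid a,z)$, let

$$
\hat\theta\in\arg\min_{|b|\le L}\ \frac1n\sum_{i=1}^n\Delta\{e^{bat}\hat S(t\mid a,Z_i)\}^2 . \tag{4}
$$

This is a one-dimensional search involving eigenvalues of $m\times m$ matrices, and the latent classes are never estimated. Criteria of this form are familiar from factor models (Bai, 2009).

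**Theorem 3.** Assume model (1), Assumptions 1 and 2, and $m>K$.

(a) Let $e_n^2=n^{-1}\sum_i\|(\hat S-S)(\cdot\mid\cdot,Z_i)\|^2$. Then $|\hat\theta-\theta|\le\rho(Ce_n)$.

(b) Without covariates, let $\hat S$ be the Kaplan–Meier estimator within each dose. Then

$$
c\,\rho(n^{-1/2})\ \le\ \inf_{\bar\theta}\sup_{\mathcal P}E|\bar\theta-\theta|\ \le\ \sup_{\mathcal P}E|\hat\theta-\theta|\ \le\ C\rho(n^{-1/2}),
$$

where the infimum is over all estimators. In particular, for $m>K^2$ the minimax risk lies between $cn^{-1/(4K-2)}$ and $Cn^{-1/(2K^2)}$. For $K=2$ and $m\ge5$ it is of exact order $n^{-1/6}$.

By (a), any learner with $e_n\to0$ in probability gives a consistent estimator whenever the doses identify $\theta$. By (b), the estimator is rate-optimal for every $K$, including the cases where we have not evaluated the exponent of $\rho$. The exponent $1/(4K-2)$ also occurs in estimating the mixing distribution of a parametric mixture (Heinrich and Kahn, 2018).

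### 4.2 Asymptotic properties using an orthogonal score

The slow minimax rates come from laws close to degeneracy. We now fix a law that satisfies the following condition.

**Assumption 3.** The $K$th singular value of $M_z$ is bounded away from zero uniformly in $z$. For a set of $z$ of positive probability, the $2K$ functions $S_u^0(t)$ and $tS_u^0(t)$ are linearly independent.

The second part holds, for example, if the classes have distinct constant all-cause hazards.

Let $V_z$ and $W_z$ be the column and row spaces of $\mathbf M_z$. Let $\Pi_z$ be the orthogonal projection on kernels that projects columns onto $V_z^\perp$ and rows onto $W_z^\perp$. Put

$$
H_l(z)=\Pi_z\,\partial_{b_l}\mathcal T_bF_z\big|_{b=\beta},\qquad \mathcal I_{lk}=E\langle H_l(Z),H_k(Z)\rangle .
$$

Suppose that censoring has a hazard $\lambda_c(t\mid a,z)$ on $[0,\tau)$. Let $N_j$ and $N_c$ count observed failures of cause $j$ and censorings, and put $dM_c=dN_c-1\{X\ge t\}\lambda_c\,dt$. For $t<\tau$ we use the augmented inverse weighted transform of Robins and Rotnitzky (1992),

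$$
F_j^\dagger(t\mid a)=F_j(t)+\frac{1\{A=a\}}{\pi(a\mid Z)}\left[\frac{N_j(t)}{S_c(X)}+\int_0^t\frac{F_j(t)-F_j(s)}{S(s)S_c(s)}dM_c(s)-F_j(t)\right],
$$

where all nuisance functions are evaluated at $(a,Z)$. The score is

$$
\psi=\big\{\langle H_l(Z),\mathcal T_\beta F^\dagger\rangle\big\}_{l=1}^J . \tag{5}
$$

We use cross-fitting (Chernozhukov et al., 2018) with three folds of equal size.

1. On the first fold, fit $\hat F$, $\hat\pi$ and $\hat\lambda_c$.
2. On the second, let $\check\beta$ minimize the average of $\Delta(\mathcal T_b\hat F_{Z_i})^2$ over $\sum_j|b_j|\le L$. Define $\hat\Pi_z$ from $K$-dimensional spaces containing the columns and rows of a best rank-$K$ approximation to $\mathcal T_{\check\beta}\hat F_z$.
3. On the third, compute the plug-in versions $\hat H$ and $\hat\psi$, and the average $\hat{\mathcal I}$ of $\langle\hat H_l,\hat H_k\rangle$. Form $\check\beta-\hat{\mathcal I}^{-1}\operatorname{ave}(\hat\psi)$.

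Let $\hat\beta$ be the mean of this quantity over the three cyclic rotations of the folds. All ties are broken measurably.

**Assumption 4.** We have $0\le\hat F_j\le1$ and $\hat\lambda_c\ge0$, and $\hat S$, $\hat\pi$, $\hat S_c$ are bounded away from zero. The errors

$$
e_c(z)=\max_a\int_0^\tau|\hat\lambda_c-\lambda_c|dt,\qquad e_\pi(z)=\max_a|\hat\pi-\pi|,\qquad e_F(z)=\max_{a,j}\sup_t|\hat F_j-F_j|
$$

have $L^2(P_Z)$ norms $O_p(a_n)$, $O_p(b_n)$ and $O_p(c_n)$, where $a_n+b_n=o(1)$ and $c_n(a_n+b_n+c_n)=o(n^{-1/2})$.

**Theorem 4.** Assume model (1) and Assumptions 1–4, and let $\mathcal A$ not be $K$-decomposable. Then $\mathcal I$ is nonsingular and

$$
\sqrt n(\hat\beta-\beta)\overset{D}{\to}\mathcal N\{0,\ \mathcal I^{-1}\operatorname{Var}(\psi)\mathcal I^{-1}\}.
$$

The variance is consistently estimated using $\hat{\mathcal I}$ and the sample variance of $\hat\psi$.

Assumption 4 requires $c_n=o(n^{-1/4})$, so the estimator is not rate doubly robust. The censoring error is measured on the hazard scale because the remainder is an integral in time (see Ying, 2023).

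## 5 Discussion

When the hazard difference is constant and linear in dose, the levels of the exposure can replace the measurement of a discrete confounder. Five levels always identify the all-cause effect against a binary confounder, and dichotomizing the exposure gives up this protection. The price is a worst-case rate of $n^{-1/6}$, although root-$n$ estimation remains possible at nondegenerate laws.

The identification rests on model (1). A nonlinear dose response, or an effect that differs between the classes, is not covered. With finitely many doses a bound on $K$ must be supplied, and one may report the estimate for several values of $K$ as a sensitivity analysis.

We have not determined the exponent of $\rho$ for $K\ge3$, or for identifying sets of at most $K^2$ doses. We do not claim that the score (5) is efficient, and we have not studied finite-sample performance.

## 6 Supplementary materials

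### 6.1 Three lemmas

An *exponential sum* is a finite linear combination of functions $e^{\omega t}$ with $\omega$ real. The largest $\omega$ with a nonzero coefficient is its *leading exponent*. Sums with distinct leading exponents are linearly independent. This gives the following fact.

**Fact.** Suppose that the rows of $G$ are nonzero exponential sums, and that $G$ and $e^{\delta at}G$ both have rank at most $K$ for some $\delta\ne0$. Then $\mathcal A$ is $K$-decomposable.

Indeed, if $\ell_a$ is the leading exponent of row $a$, then $\ell_a$ and $\ell_a+\delta a$ each take at most $K$ values, and $a=(\ell_a+\delta a)/\delta-\ell_a/\delta$.

**Lemma 1.** Let $\Gamma(t)$ be a matrix of exponential sums. Suppose that for every $t\in[0,\tau]$ its null space contains a vector with no zero coordinate. Then $\Gamma(t)v(t)\equiv0$ for a vector $v$ whose coordinates are nonzero exponential sums.

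Let $\Omega$ be the set of sums of at most $2K$ elements of $\mathcal A$, allowing repetitions and the empty sum. For $|\delta|\le2L$, let $\mathcal E_\delta$ be the solution space of $\prod_{\omega\in\Omega}(\partial_t-\delta\omega)f=0$. It is spanned by the $e^{\delta\omega t}$ if $\delta\neq0$, and it consists of polynomials if $\delta=0$. A solution and all its derivatives depend continuously on $\delta$ and on the initial values. By compactness,

$$
\sup_{0\le t\le2\tau}|f^{(k)}(t)|\le C_k\|f\|_{L^2[0,\tau]},\qquad f\in\mathcal E_\delta,\ |\delta|\le2L. \tag{6}
$$

Likewise, the set of $(\delta,f_1,\dots,f_k)$ with $f_1,\dots,f_k\in\mathcal E_\delta$ orthonormal in $L^2[0,\tau]$ is compact.

**Lemma 2.** Let $M$ be the kernel (2) of a member of $\mathcal P$. Suppose that $\Delta(e^{\delta at}M)\le\varepsilon$, where $\varepsilon>0$ and $0<|\delta|\le2L$. Then there are $t_0\in[0,\tau]$ and kernels $G,\tilde G$ of rank at most $K$ such that the rows of $G$, $\tilde G$ and $R=e^{\delta at}G-\tilde G$ lie in $\mathcal E_\delta$, and

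$$
G(a,t_0)=1\ \text{ for all }a,\qquad \|G\|+\|\tilde G\|\le C,\qquad\|R\|\le C\varepsilon .
$$

The next lemma turns such kernels back into survival models. By (6), it applies to the output of Lemma 2.

**Lemma 3.** Given $C_0$, there are positive constants $\varepsilon_0,\eta_0,C_1$ with the following property. Let $G,\tilde G$ be kernels on $\mathcal A\times[0,2\tau]$ of rank at most $K$, whose rows have $C^1$ norm at most $C_0$, and let $G(\cdot,t_0)\equiv1$ for some $t_0\le\tau$. Suppose that the rows of $R=e^{\delta at}G-\tilde G$ have $C^1$ norm at most $C_0\varepsilon$, where $|\delta|\le2L$ and $0\le\varepsilon\le\varepsilon_0$. Then for each $0<\eta\le\eta_0$ there are two members of $\mathcal P$ with $\theta=-\eta\delta$, $\tilde\theta=0$ and

$$
\sup_{a,t}\big\{|S-\tilde S|+|\partial_t(S-\tilde S)|\big\}\le C_1\eta\varepsilon .
$$

In both, the causes have equal hazards, the total hazard lies in $[L/4,3L/4]$, and $p(u\mid a)\ge1/(4K)$. The doses are equally likely and there is no censoring before $\tau$.

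The lemmas are proved in Section 6.6.

### 6.2 Proofs of Theorem 1 and Corollary 1

**Part (a).** Write $D_b(t)=\operatorname{diag}(e^{bat})_{a\in\mathcal A}$. Suppose that $\theta\ne\tilde\theta$ are compatible with one law, and fix a $z$ at which both representations give the same $S$. By (2) there are orthogonal projections $Q,\tilde Q$, with null spaces of dimension at most $K$, such that

$$
QD_\theta(t)S(t\mid\cdot,z)=\tilde QD_{\tilde\theta}(t)S(t\mid\cdot,z)=0\quad\text{for all }t.
$$

Since $S>0$, Lemma 1 applies to the matrix obtained by stacking $QD_\theta$ and $\tilde QD_{\tilde\theta}$. It gives nonzero exponential sums $v_a$ such that $e^{\theta at}v_a(t)$ and $e^{\tilde\theta at}v_a(t)$ both have rank at most $K$. By the Fact, $\mathcal A$ is $K$-decomposable.

Conversely, let $a=x(a)+y(a)$, where $x$ and $y$ each take at most $K$ values. Apply Lemma 3 with $\delta=L$, $G=e^{-\delta x(a)t}$, $\tilde G=e^{\delta y(a)t}$, $t_0=0$ and $\varepsilon=0$. The two resulting models have $\theta\ne\tilde\theta$ and $S=\tilde S$. Since $F_j=(1-S)/J$ in both, their observed laws agree. Covariates can be added independently of everything else.

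**Part (b).** Let $\theta_1,\dots,\theta_r$ be distinct compatible values. Fix a $z$ common to the $r$ representations, and keep $K+1$ of the doses. For each $l$, the functions $e^{\theta_lat}S(t\mid a,z)$ satisfy a nontrivial linear relation. By Lemma 1, the same $r$ relations hold with nonzero exponential sums $v_a$ in place of $S$.

Choose $t$ with $\prod_av_a(t)\ne0$. Then $\det\{(\partial_t+xa)^iv_a(t)\}_{0\le i\le K,\,a}$ is a polynomial in $x$ of degree exactly $K(K+1)/2$, because its leading coefficient is $\prod_av_a(t)$ times a Vandermonde determinant. Up to a nonzero factor it is the Wronskian of the functions $e^{xat}v_a$, so it vanishes at every $\theta_l$. Hence $r\le K(K+1)/2$.

**Part (c).** By (a), $\theta$ and $M_z$ are identified. Fix $z$ at which $M_z$ has rank $K$, and let $V$ be its column space. In any representation the $K$ vectors $p(u\mid\cdot,z)$ must span $V$. So by (3), every compatible $b$ has $b_+=\theta$, and all columns of $\mathcal T_bF_z$ lie in $V$. Subtracting $\mathcal T_\beta F_z$ gives

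$$
(b_j-\beta_j)\operatorname{diag}(a)\int_0^tM_z(\cdot,s)ds\in V\quad\text{for all }t.
$$

If $b_j\ne\beta_j$, differentiation yields $\operatorname{diag}(a)V\subset V$. But $V$ contains $M_z(\cdot,0)=(1,\dots,1)^\top$, so it would contain every polynomial in $a$ and equal $\mathbb R^m$. This is impossible, since $m\ge2K>K$ by Remark 1. $\square$

**Corollary 1.** Theorem 1(c), applied in the arm $A=0$, identifies $\gamma$. Fix $z$ as in the statement. The identified kernels $e^{\gamma_+bt}S(t\mid a,b,z)$, $a=0,1$, have rank $K$. In any representation their row spaces are therefore $W=\operatorname{span}(S_u^0)$ and $e^{-\theta t}W$. A nonzero finite-dimensional space of continuous functions cannot satisfy $e^{\delta t}W=W$ with $\delta\ne0$, so $\theta$ is identified.

By (3), arm 0 determines the linear map $\mathcal L_j$ on $W$ that sends $S_u^0$ to $\int_0^t\lambda_jS_u^0ds$. In arm 1, put $w=e^{(\theta+\gamma_+b)t}S(t\mid1,b,z)\in W$. Then

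$$
\int_0^te^{(\theta+\gamma_+b)s}(dF_j-\gamma_jbS\,ds)=(\mathcal L_jw)(t)+\beta_j\int_0^tw\,ds,
$$

which determines $\beta_j$. $\square$

### 6.3 Proof of Theorem 2

Throughout, $\delta=b-\theta\ne0$ for a pair that is admissible in the definition of $\rho(\varepsilon)$. Thus $\Delta(e^{\delta at}M)\le\varepsilon$ and Lemma 2 applies.

**Part (a).** If $\mathcal A$ is decomposable, the construction in Section 6.2 gives $\rho(0)>0$. Conversely, suppose that $\varepsilon_k\to0$ with admissible $\delta_k\to\delta\ne0$. Along a subsequence, the kernels and the points $t_0$ of Lemma 2 converge. The limits have rank at most $K$ and rows in $\mathcal E_\delta$, and they satisfy $\tilde G=e^{\delta at}G$ and $G(\cdot,t_0)\equiv1$. By the Fact, $\mathcal A$ is decomposable.

**Part (b).** The two models of Lemma 3 satisfy $\Delta(S)\le\|S-\tilde S\|$, since $\tilde\theta=0$. Taking $b=0$ in the definition of $\rho$, we obtain

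$$
\rho(C\eta\varepsilon)\ge\eta|\delta|,\qquad0<\eta\le\eta_0, \tag{7}
$$

whenever that lemma applies with the pair $(\delta,\varepsilon)$.

The Padé approximant of $e^x$ consists of polynomials $q,\tilde q$ of degree $K-1$ with $q(0)=1$ and $e^xq(x)-\tilde q(x)=O(x^{2K-1})$. For small $\delta>0$, the kernels $G=q(\delta at)$ and $\tilde G=\tilde q(\delta at)$ satisfy the conditions of Lemma 3 with $t_0=0$ and $\varepsilon=\delta^{2K-1}$. By (7) and the monotonicity of $\rho$, we get $\rho(\varepsilon)\ge c\varepsilon^{1/(2K-1)}$.

If $x\varepsilon\le\varepsilon_0$, Lemma 2 and (7) give $\rho(C\eta x\varepsilon)\ge\eta\rho(x\varepsilon)$. The choice $\eta=\min(\eta_0,1/C)/x$ proves the second claim in this case. If $x\varepsilon>\varepsilon_0$, the claim follows from $\rho(x\varepsilon)\le2L$ and $x\rho(\varepsilon)\ge cx\varepsilon\ge c\varepsilon_0$.

**Part (c), general $K$.** Choose $K$-dimensional subspaces $W,\tilde W\subset\mathcal E_\delta$ containing the rows of $G$ and $\tilde G$. Let $s_1,\dots,s_K$ and $r_1,\dots,r_K$ be orthonormal bases of them, with Wronskians $w_s$ and $w_r$. Define

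$$
\Phi(x,t)=e^{-Kxt}\operatorname{Wr}(r_1,\dots,r_K,e^{xt}s_1,\dots,e^{xt}s_K)(t).
$$

*Step 1: the two leading coefficients.* Where $w_r\ne0$, let $\mathcal D=\partial_t^K-(w_r'/w_r)\partial_t^{K-1}+\cdots$ be the monic operator that annihilates $\tilde W$. Row operations give
$$\operatorname{Wr}(r_1,\dots,r_K,f_1,\dots,f_K)=w_r\operatorname{Wr}(\mathcal Df_1,\dots,\mathcal Df_K).$$
Moreover $e^{-xt}\mathcal D(e^{xt}s)=x^Ks+x^{K-1}\{Ks'-(w_r'/w_r)s\}+\cdots$. Hence $\Phi=\sum_{i\le K^2}\phi_i(t)x^i$, with

$$
\phi_{K^2}=w_rw_s,\qquad\phi_{K^2-1}=K\operatorname{Wr}(w_r,w_s). \tag{8}
$$

By continuity this holds for all $t$. Linearly independent analytic functions have a Wronskian that is not identically zero, and a product of nonzero analytic functions is nonzero. Compactness of the set of orthonormal frames therefore gives

$$
\|\phi_{K^2}\|_\infty\ge c, \tag{9}
$$

where $\|\cdot\|_\infty$ is the supremum over $[0,\tau]$.

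*Step 2: small values at the doses.* Fix $a$. By (6) and $G(a,t_0)=1$, the row $G(a,\cdot)$ has norm at least $c$. A change of orthonormal basis alters only the sign of $\Phi$, so we may take $s_1$ proportional to this row. Subtracting an element of $\tilde W$ then replaces $e^{\delta at}s_1$ by $R(a,\cdot)/\|G(a,\cdot)\|$ in the Wronskian. By (6),

$$
\|\Phi(\delta a,\cdot)\|_\infty\le C\varepsilon. \tag{10}
$$

*Step 3: interpolation.* The polynomial $y\mapsto\Phi(\delta y,t)$ has degree at most $K^2<m$. Lagrange interpolation at the doses gives

$$
|\delta|^i\|\phi_i\|_\infty\le C\max_a\|\Phi(\delta a,\cdot)\|_\infty\quad\text{for every }i. \tag{11}
$$

Together, (9)–(11) give $|\delta|^{K^2}\le C\varepsilon$.

**Part (c), $K=2$.** We may assume $\varepsilon\le|\delta|$, since otherwise $|\delta|^3\le4L^2\varepsilon$. Let $\alpha_1\le\alpha_2$ be the principal angles between $W$ and $\tilde W$, and put $\zeta=\sin\alpha_2$. In Step 2, the function $e^{\delta at}s_2$ lies within $C(\zeta+|\delta|)$ of $\tilde W$ in the $C^3$ norm, by (6). So (10) improves to $C\varepsilon(\zeta+|\delta|)$. Then (9) and (11) give

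$$
|\delta|^3\big(\|\phi_3\|_\infty+|\delta|\big)\le C\varepsilon(\zeta+|\delta|). \tag{12}
$$

It remains to show that $\zeta\le C(\|\phi_3\|_\infty+|\delta|)$, for which we may assume $\zeta>0$.

A normalized row of $G$ lies within $C|\delta|$ of $\tilde W$, so $\sin\alpha_1\le C|\delta|$. Take the principal vectors as bases. Then $\|r_1-s_1\|\le C|\delta|$ and $r_2=s_2\cos\alpha_2+\zeta f$, where $s_1,s_2,f$ are orthonormal in $\mathcal E_\delta$. By (6),
$$w_r=w_s\cos\alpha_2+\zeta\operatorname{Wr}(s_1,f)+O(|\delta|)\quad\text{in }C^1.$$
Using (8) and the identity $\operatorname{Wr}\{\operatorname{Wr}(s_1,f),\operatorname{Wr}(s_1,s_2)\}=s_1\operatorname{Wr}(s_1,f,s_2)$, we find

$$
\phi_3=2\zeta\,s_1\operatorname{Wr}(s_1,f,s_2)+O(|\delta|).
$$

As in (9), compactness gives $\|s_1\operatorname{Wr}(s_1,f,s_2)\|_\infty\ge c$. This proves the bound on $\zeta$, and (12) yields $|\delta|^3\le C\varepsilon$. $\square$

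### 6.4 Proof of Theorem 3

**Part (a).** Let $\hat Q(b)^2$ be the criterion in (4), and let $Q(b)^2$ be the same criterion with $S$ in place of $\hat S$. Then $\sup_b|\hat Q-Q|\le Ce_n$ and $Q(\theta)=0$, so $Q(\hat\theta)\le2Ce_n$. Hence $\Delta\{e^{\hat\theta at}S(t\mid a,Z_i)\}\le2Ce_n$ for at least one $i$. The model conditional on $Z=Z_i$ belongs to $\mathcal P$, so the claim follows from the definition of $\rho$.

**Part (b), upper bound.** Bitouzé et al. (1999) proved that, under independent censoring, the Kaplan–Meier estimator from $k$ observations satisfies

$$
P\Big\{\sqrt k\,\sup_tP(T^c>t)\,|\hat S(t)-S(t)|>x\Big\}\le2.5\,e^{-2x^2+C'x}
$$

for an absolute constant $C'$. Apply this within each dose, conditionally on the group sizes, with $\hat S=1$ for an empty group. Assumption 2 then gives $E\|\hat S-S\|\le Cn^{-1/2}$. By part (a) and Theorem 2(b),

$$
E|\hat\theta-\theta|\le C\rho(n^{-1/2})\,E\big(1+\sqrt n\|\hat S-S\|\big)\le C\rho(n^{-1/2}).
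$$

**Part (b), lower bound.** Let $\varepsilon=c'n^{-1/2}$ with $c'$ small, and choose an admissible $\delta$ with $|\delta|\ge\rho(\varepsilon)/2$. Lemmas 2 and 3 give two members of $\mathcal P$ with $|\theta-\tilde\theta|=\eta_0|\delta|$.

Given the dose, an observation has subdensity $-\partial_tS/J$ for each cause and mass $S(\tau)$ at $\tau$. These quantities are bounded below, and they differ between the two models by at most $C\varepsilon$. The chi-squared divergence for one observation is thus at most $C\varepsilon^2$. For small $c'$, the laws of the two samples are within total variation distance $1/2$.

By Le Cam's two-point bound, every estimator has risk at least $\eta_0|\delta|/4$ under one of the two models. By Theorem 2(b), this is at least $c\rho(n^{-1/2})$. $\square$

### 6.5 Proof of Theorem 4

Constants may now depend on the law and on the bounds in Assumptions 3 and 4.

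*Step 1: $\mathcal I$ is nonsingular.* Suppose that $d^\top\mathcal Id=0$. Fix $z$ at which $\sum_ld_lH_l(z)=0$ and the independence in Assumption 3 holds. The proof of Theorem 1(c) shows that $\operatorname{diag}(a)V_z\not\subset V_z$. So there is $v\in V_z^\perp$ such that the numbers $x_u=\sum_av_a\,a\,p(u\mid a,z)$ are not all zero.

Let $\dot{\mathbf M}$ be the derivative of $\mathcal T_bF_z$ at $\beta$ in the direction $d$. Since $\Pi_z\dot{\mathbf M}=0$, we have $v^\top\dot{\mathbf M}\in W_z$. It is therefore a combination, with coefficients $y_u$, of the $K$ vectors of functions in (3). Component 0 reads
$$d_+\,t\sum_ux_uS_u^0=\sum_uy_uS_u^0,$$
so $d_+=0$ and $y=0$. Component $j$ then reads $d_j\int_0^t\sum_ux_uS_u^0ds=0$, so $d_j=0$.

*Step 2: perturbation bounds.* Let $\mathbf M=\mathbf M_z$, whose $K$th singular value is at least that of $M_z$. Let $\tilde{\mathbf M}$ be a kernel of bounded norm, with columns and rows in $K$-dimensional spaces $\tilde V$ and $\tilde W$, and let $\tilde\Pi$ be the associated projection. Write $P_V$ for the orthogonal projection onto $V$.

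Since $\|(I-P_{\tilde V})\mathbf M\|\le\|\mathbf M-\tilde{\mathbf M}\|$ and the dimensions are equal, $\|P_V-P_{\tilde V}\|\le C\|\mathbf M-\tilde{\mathbf M}\|$. The same holds for the row spaces. Also $\tilde\Pi\mathbf M=(P_V-P_{\tilde V})\mathbf M(P_W-P_{\tilde W})$, and symmetrically for $\Pi\tilde{\mathbf M}$. Hence

$$
\|\tilde\Pi-\Pi\|\le C\|\mathbf M-\tilde{\mathbf M}\|,\qquad\|\tilde\Pi\mathbf M\|+\|\Pi\tilde{\mathbf M}\|\le C\|\mathbf M-\tilde{\mathbf M}\|^2. \tag{13}
$$

For a kernel $\mathbf G$ of bounded norm, a best rank-$K$ approximation $\tilde{\mathbf M}$ to $\mathbf M+\mathbf G$ is within $2\|\mathbf G\|$ of $\mathbf M$. Therefore

$$
\Delta(\mathbf M+\mathbf G)\ge\|\Pi(\mathbf M+\mathbf G-\tilde{\mathbf M})\|\ge\|\Pi\mathbf G\|-C\|\mathbf G\|^2. \tag{14}
$$

*Step 3: the initial estimator.* Let $Q_n(b)^2$ be the average of $\Delta(\mathcal T_bF_{Z_i})^2$ over the second fold. As in Section 6.4, $Q_n(\check\beta)=O_p(c_n)$. By (14), Taylor expansion and the law of large numbers,

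$$
Q_n(b)\ge\big[(b-\beta)^\top\{\mathcal I+o_p(1)\}(b-\beta)\big]^{1/2}-C|b-\beta|^2 .
$$

The summands of $Q_n^2$ are uniformly Lipschitz in $b$, so $Q_n^2$ converges uniformly to the continuous function $E\Delta(\mathcal T_bF_Z)^2$. This function vanishes only at $\beta$. Indeed, at a zero the proof of Theorem 1(a) gives $b_+=\theta$. The columns of $\mathcal T_bF_z$ then lie in the column space of $M_z$, and the proof of Theorem 1(c) gives $b=\beta$.

So with probability tending to one, $Q_n(b)\ge c|b-\beta|$ on the whole parameter set. Hence $\check\beta-\beta=O_p(c_n)$.

*Step 4: bias of the transform.* Condition on the first two folds. Put $q=S_c/\hat S_c$, so that $q(0)=1$ and $dq=q(\hat\lambda_c-\lambda_c)ds$. Given $A=a$ and $Z$, the term $N_j(t)/\hat S_c(X)$ has mean
$$\int_0^tq\,dF_j=F_j(t)+\int_0^t\{F_j(t)-F_j(s)\}dq(s),$$
and $d\hat M_c/\hat S_c$ has mean $-S\,dq$. Thus

$$
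E(\hat F_j^\dagger\mid Z)-F_j=\Big(\frac\pi{\hat\pi}-1\Big)(F_j-\hat F_j)+\frac\pi{\hat\pi}\int_0^t\Big[F_j(t)-F_j(s)-\frac{S(s)}{\hat S(s)}\{\hat F_j(t)-\hat F_j(s)\}\Big]dq(s).
$$

This is bounded by $Ce_F(e_\pi+e_c)$. In particular $E(F^\dagger\mid Z)=F_Z$, so $E\psi=0$. Moreover $\hat F^\dagger$ is bounded, and $|\hat F^\dagger-F^\dagger|\le C(e_F+e_\pi+e_c)$.

*Step 5: expansion.* By (13),

$$
\|\hat H_l-H_l\|\le C(e_F+|\check\beta-\beta|),\qquad|\langle\hat H_l,\mathbf M_z\rangle|=|\langle\hat H_l,\hat\Pi_z\mathbf M_z\rangle|\le C(e_F+|\check\beta-\beta|)^2 .
$$

The map $\mathcal T_b$ is affine in $F$ and smooth in $b$. Steps 3 and 4 and the Cauchy–Schwarz inequality therefore give the conditional moments

$$
E\hat\psi=\mathcal I(\check\beta-\beta)+O_p\{c_n(a_n+b_n+c_n)\},\qquad E|\hat\psi-\psi|^2=o_p(1).
$$

By Chebyshev's inequality on the third fold,
$$\operatorname{ave}(\hat\psi)=\operatorname{ave}(\psi)+\mathcal I(\check\beta-\beta)+o_p(n^{-1/2}),\qquad\hat{\mathcal I}=\mathcal I+O_p(c_n+n^{-1/2}).$$
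The estimator from this fold thus equals $\beta-\mathcal I^{-1}\operatorname{ave}(\psi)+o_p(n^{-1/2})$. Averaging over the rotations and applying the central limit theorem gives the limit law. The variance estimator is consistent because $\hat\psi$ is bounded and converges to $\psi$ in mean square. $\square$

### 6.6 Proofs of Lemmas

**Proof of Lemma 1.** Choose $t_0$ at which $\Gamma$ has its largest rank $r$, and a null vector $x$ of $\Gamma(t_0)$ with no zero coordinate. If $r=0$, take $v=x$. Otherwise reorder rows and columns so that the first $r$ rows are $(\Gamma_1,\Gamma_2)$, with $\Gamma_1(t_0)$ invertible. Split $x=(x_1,x_2)$ accordingly, and put

$$
v(t)=\big(-\operatorname{adj}\Gamma_1(t)\,\Gamma_2(t)x_2,\ \ \det\Gamma_1(t)\,x_2\big).
$$

The coordinates of $v$ are exponential sums, and $v(t_0)=\det\Gamma_1(t_0)\,x$ has no zero coordinate. The first $r$ rows annihilate $v(t)$, and near $t_0$ they span all the rows. So $\Gamma v=0$ near $t_0$, and hence everywhere by analyticity. $\square$

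**Proof of Lemma 2.** Write $D=D_\delta(t)$ and $M(t)=M(\cdot,t)$. By Assumption 2, $c\le M(a,t)\le C$. Let $P$ be an $m\times K$ matrix with orthonormal columns whose span contains all $M(t)$. Let $Q$ be an orthogonal projection of rank $m-K$ with $\int_0^\tau|QDM(t)|^2dt\le\varepsilon^2$. Define

$$
\Sigma(t)=\varepsilon^2I+P^\top DQDP,\qquad d(t)=\det\Sigma(t),\qquad\Gamma(t)=\varepsilon^2P\Sigma(t)^{-1}P^\top .
$$

Since $\Sigma\succeq\varepsilon^2I$ and $\Sigma\succeq P^\top DQDP$, we have $\|\Gamma\|\le1$ and $\|QD\Gamma\|\le\varepsilon$ in operator norm.

The function $d$ is positive and belongs to $\mathcal E_\delta$. By (6), $d\ge\frac12\max_{[0,\tau]}d$ on a subinterval of length at least $c$. This subinterval contains a point $t_0$ with $|QD(t_0)M(t_0)|\le C\varepsilon$. For $x=P^\top M(t_0)$ we then have $x^\top\Sigma(t_0)x\le C\varepsilon^2$. By the Cauchy–Schwarz inequality,

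$$
c\le M(a,t_0)^2=(Px)_a^2\le\{P\Sigma(t_0)^{-1}P^\top\}_{aa}\;x^\top\Sigma(t_0)x\le C\,\Gamma_{aa}(t_0).
$$

So every row of $\Gamma(t_0)$ has norm at least $c$. A union bound for a uniformly random unit vector gives a unit vector $g$ with $|\{\Gamma(t_0)g\}_a|\ge c$ for all $a$. Put

$$
G^0(\cdot,t)=\frac{d(t)}{d(t_0)}\Gamma(t)g=\frac{\varepsilon^2}{d(t_0)}P\operatorname{adj}\Sigma(t)P^\top g,\qquad\tilde G^0=(I-Q)DG^0 .
$$

Both kernels have rank at most $K$. The second expression for $G^0$ shows that the rows of $G^0$, $DG^0$ and $\tilde G^0$ lie in $\mathcal E_\delta$. The first shows that $|G^0|\le2$ and $|DG^0-\tilde G^0|\le2\varepsilon$ on $[0,\tau]$. Dividing row $a$ of both kernels by $G^0(a,t_0)$ preserves their ranks and gives $G$ and $\tilde G$. $\square$

**Proof of Lemma 3.** For small $\varepsilon_0$ we have $\tilde G(a,t_0)=e^{\delta at_0}-R(a,t_0)\ge c$. For $\eta\le1$ and $t\in[0,\tau]$, put

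$$
G_1(a,t)=G(a,t_0+\eta t),\qquad\tilde G_1(a,t)=\tilde G(a,t_0+\eta t)/\tilde G(a,t_0).
$$

Both kernels have rank at most $K$, equal 1 at $t=0$, and have time derivative $O(\eta)$. The difference

$$
e^{\eta\delta at}G_1-\tilde G_1=e^{-\delta at_0}R(a,t_0+\eta t)+\{e^{-\delta at_0}-1/\tilde G(a,t_0)\}\,\tilde G(a,t_0+\eta t) \tag{15}
$$

vanishes at $t=0$ and has derivative $O(\eta\varepsilon)$.

We next write $G_1$ as a mixture. Fix a dose $a_1$. The differences $G_1(a,\cdot)-G_1(a_1,\cdot)$ vanish at 0 while the rows do not, so they span at most $K-1$ dimensions. Choose among them a basis of maximal volume, and add zero functions to obtain $f_1,\dots,f_{K-1}$. By Cramer's rule,
$$G_1(a,\cdot)=G_1(a_1,\cdot)+\sum_{u<K}x_u(a)f_u,\qquad|x_u(a)|\le1.$$
For $u<K$ set

$$
p(u\mid a)=\frac{2+x_u(a)}{4K},\qquad g_K=G_1(a_1,\cdot)-2\sum_{v<K}f_v,\qquad g_u=g_K+4Kf_u,
$$

and let $p(K\mid a)=1-\sum_{u<K}p(u\mid a)\ge1/4$. Then $G_1=\sum_up(u\mid a)g_u$, with $g_u(0)=1$ and $|g_u'|\le C\eta$. In the same way $\tilde G_1=\sum_u\tilde p(u\mid a)\tilde g_u$.

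Define the two models by these class probabilities and by

$$
P(T>t\mid a,u)=e^{-Lt/2+\eta\delta at}g_u(t),\qquad\tilde P(T>t\mid a,u)=e^{-Lt/2}\tilde g_u(t),
$$

dividing the hazard equally among the causes. For small $\eta_0$ the total hazards lie in $[L/4,3L/4]$. Model (1) holds with $\beta_j=-\eta\delta/J$ and $\tilde\beta_j=0$, and $\eta|\delta|\le L$. With equally likely doses and no censoring before $\tau$, both models belong to $\mathcal P$. Finally, $S-\tilde S$ equals $e^{-Lt/2}$ times (15), which gives the stated bound. $\square$
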